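# EXACT GAUSSIAN PHASE TRANSITIONS FOR WEIGHTED ℓ₁-MINIMIZATION ASSISTED BY THRESHOLDING PURSUITS

Claude

*Autonomous unpublished manuscript*

***Abstract*—Greedy Pursuits assisted Weighted ℓ₁-minimization (GP-Wℓ₁) lets a committee of pursuits vote on the support and converts the votes into weights. Both stages use the same measurements. We ask whether this reuse can cost more than the votes are worth, for noiseless i.i.d. Gaussian measurements. We prove a sharp finite-size recovery criterion conditional on the runs of the pursuits. For i.i.d. signals of finite variance and linear sparsity, we find the exact phase transition when the pursuits are iterative hard thresholding runs of fixed length. One-step thresholding pursuits have a critical density ε₀ ≈ 0.0946. Below it, one family of committees beats Basis Pursuit (BP) for every amplitude law, constant modulus included, once the committee is large enough for that law. Above it, every committee has an amplitude law for which its votes are better than chance, yet every nonconstant monotone weighting loses to BP. As the density tends to zero, the assistance of one thresholding pursuit multiplies the required number of measurements by 1.4656 in the worst case. Independent votes of the same quality cost nothing to leading order.**

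***Index Terms*—Weighted ℓ₁-minimization, greedy pursuits, phase transition, data-dependent weights**

## I. INTRODUCTION

Compressive Sensing seeks a vector $x\in\mathbb R^n$ with $K$ nonzero entries from $y=\Phi x\in\mathbb R^m$, where $m<n$. BP returns the solution of least ℓ₁-norm. Greedy pursuits estimate the support from correlations with a residual. Examples are Orthogonal Matching Pursuit (OMP), its backtracking variant BAOMP, Subspace Pursuit (SP) and Iterative Hard Thresholding (IHT).

Narayanan, Sahoo and Makur [1], extending [2], combine the two approaches. Their GP-Wℓ₁ algorithm runs $L$ pursuits, counts the number $G_i$ of pursuits that select index $i$, and solves

$$\min_{\tilde x}\sum_i w_i|\tilde x_i|\quad\text{s.t.}\quad \Phi\tilde x=y,\qquad w_i=1-G_i/L. \tag{1}$$

Throughout, $\Phi$ has i.i.d. $\mathcal N(0,1/m)$ entries and there is no noise. The algorithm *succeeds* if $x$ is the unique minimizer, and *fails* otherwise.

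*Motivation and Relation to Prior Work:* The guarantee in [1] judges a committee by counting its right and wrong votes. However, a pursuit selects a wrong column because that column fits the data, and (1) then offers the same column at a discount. This suggests a question that vote counts cannot settle. **What does reusing the measurements cost, and can the cost exceed the benefit of the votes?**

Theorem 1 gives a finite-size criterion that applies to all four pursuits above, provided they explore fewer than $m$ directions. Theorem 2 evaluates its limit for IHT committees. For one-step thresholding, Theorem 3 reduces the cost of reuse to one correlation coefficient. Theorems 4 and 5 then determine when this cost outweighs the benefit, and by how much. To our knowledge, these are the first exact recovery thresholds for weighted ℓ₁-minimization with weights computed by pursuits from the same measurements.

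## II. PRIOR WORKS

Exact thresholds are known for BP [3], [4] and for weights independent of $\Phi$ [4]–[6]. Restricted isometry and null space guarantees [1], [7]–[9] allow dependent weights, but on Gaussian matrices they give only sufficient numbers of measurements.

Weights computed from $y$ appear in reweighted ℓ₁-minimization [10], iterative support detection [11], and the adaptive Lasso with marginal regression weights [12]. The closest result is [13]. It shows that two-step reweighting beats BP when the amplitude density, or one of its derivatives, is nonzero at the origin. It leaves the exact threshold open and does not cover constant-modulus signals. Xu and Cho [14] handle such signals by changing the matrix ensemble. Message passing with other denoisers offers a different way to improve on BP [15].

Our proofs use the Gaussian conditioning technique of [16], [17], in a form close to [18]. Limits of general first-order methods are treated in [19]. Conditioning followed by a Gaussian comparison was used in [20] for a different problem.

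We need two known facts. The *statistical dimension* of a closed convex cone $C\subset\mathbb R^N$ is $\mathbb E\operatorname{dist}^2(g,C^\circ)$, where $g$ is standard Gaussian and $C^\circ$ is the polar cone. Consider a uniformly random subspace of codimension $k$. By [4, Theorem I], it meets $C$ only at $0$ with probability at least $1-\eta$ if $k$ exceeds the statistical dimension by at least $\sqrt{8N\log(4/\eta)}$. This probability is at most $\eta$ if $k$ falls short by at least that amount.

Next, let $\xi$ be standard normal with density $\varphi$. If $K/n\to\varepsilon$, the transition of BP is at the ratio $m/n$ given by [3], [4]

$$\delta_{\rm BP}=\min_{u\ge0}\ \{\varepsilon(1+u^2)+(1-\varepsilon)\mathbb E(|\xi|-u)_+^2\}.$$

Let $\tau$ be the minimizer. Stationarity and integration by parts give

$$\varepsilon\tau=(1-\varepsilon)\mathbb E(|\xi|-\tau)_+,\quad \delta_{\rm BP}=\varepsilon+(1-\varepsilon)\mathbb P(|\xi|>\tau),\quad \delta_{\rm BP}\tau=2(1-\varepsilon)\varphi(\tau). \tag{2}$$

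## III. THEORETICAL ANALYSIS OF GP-Wℓ₁ WITH REUSED MEASUREMENTS

### A. A Finite-Size Criterion

Fix $x\ne0$ and put $H=\Phi^T\Phi$. A committee *probes* a vector $v$ when it evaluates $Hv$. The first probe is $x$, since $\Phi^Ty=Hx$. Each later probe, the decision to stop, and the final weights may be arbitrary measurable functions of $x$ and the previous answers. Probes in the span of earlier ones are discarded. Let $V$ be the span of the probes and let $d=\dim V$.

IHT probes its iterates. OMP, SP and BAOMP, run without renormalizing the columns, probe the coordinate vectors of the columns that enter their least squares steps.

Let $e_1,\dots,e_d$ be the Gram–Schmidt orthonormalization of the probes. Let $P_k$ project orthogonally onto the complement of $e_1,\dots,e_k$.

*Lemma 1:* After $k<m$ probes, an orthogonal transformation of the rows turns $\Phi$ into rows $f_1^T,\dots,f_k^T$ followed by a block $\Phi_k$. Here

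$$f_k=\chi_ke_k+m^{-1/2}P_kg_k, \tag{3}$$

where, given $f_1,\dots,f_{k-1}$, the variable $m\chi_k^2$ is chi-square with $m-k+1$ degrees of freedom and $g_k$ is an independent standard Gaussian vector. Given $f_1,\dots,f_k$, the rows of $\Phi_k$ are independent $\mathcal N(0,P_k/m)$. In particular,

$$Hv=\sum_{j\le k}\langle f_j,v\rangle f_j\qquad\text{for }v\in\operatorname{span}(e_1,\dots,e_k). \tag{4}$$

*Proof:* We use induction, starting from $\Phi_0=\Phi$. By (4), the vectors $f_1,\dots,f_{k-1}$ determine the previous answers and hence $e_k$. Given these vectors, $\Phi_{k-1}e_k$ and $\Phi_{k-1}P_k$ are independent. Transform the rows so that $\Phi_{k-1}e_k$ becomes $(\chi_k,0,\dots,0)^T$. The transformation depends only on that vector, so it preserves the law of $\Phi_{k-1}P_k$. The first row is now $f_k^T$, and the remaining rows form $\Phi_k$. □

The matrix $(\langle f_j,e_k\rangle)$ is triangular with positive diagonal. Hence $HV=\operatorname{span}(f_1,\dots,f_d)$ is complementary to $V^\perp$. Let $\Pi$ be the projection onto $V^\perp$ along $HV$. The subdifferential of the objective of (1) at $x$ is

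$$\mathcal Q=\{q:\ q_i=w_i\operatorname{sgn}x_i\text{ if }x_i\ne0,\quad |q_i|\le w_i\text{ if }x_i=0\}.$$

*Theorem 1:* On the event $d<m$, define

$$D=\mathbb E_g\min_{t\ge0,\ q\in\mathcal Q}\|g-t\Pi q\|_2^2,\qquad g\sim\mathcal N(0,I_n).$$

Conditionally on $f_1,\dots,f_d$, the probability of success is at least $1-\eta$ if $m\ge D+\sqrt{8n\log(4/\eta)}$. It is at most $\eta$ if $m\le D-\sqrt{8n\log(4/\eta)}$.

*Proof:* The objective is polyhedral. Thus success means that the cone $C=\{h:\langle q,h\rangle\le0\text{ for all }q\in\mathcal Q\}$ meets $\ker\Phi$ only at $0$.

Put $C'=P_d(C\cap(HV)^\perp)$. The map $P_d$ is injective on $(HV)^\perp$, and $\Phi_dh=\Phi_dP_dh$. So success means that $C'$ meets $V^\perp\cap\ker\Phi_d$ only at $0$. By Lemma 1, applied on each event $\{d=k\}$, this subspace is uniformly distributed in $V^\perp$ with codimension $m-d$.

The polar of $C'$ within $V^\perp$ is

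$$V^\perp\cap(\operatorname{cone}\mathcal Q+HV)=\Pi\operatorname{cone}\mathcal Q.$$

Therefore $C'$ has statistical dimension $D-d$, and [4, Theorem I] applies. □

*Remark 1:* For weights independent of $\Phi$, no probe is needed and $\Pi=I$, which is the classical criterion. For a single OMP run with final residual $r\ne0$, the vector $q-\langle q,x\rangle\Phi^Tr/\|r\|_2^2$ vanishes on the selected set and is orthogonal to $x$. It therefore equals $\Pi q$ for every $q\in\mathcal Q$. The criterion depends on that run only through its selected set and its last residual.

### B. The Phase Transition for IHT Committees

From now on, $m/n\to\delta\in(0,1)$. The entries of $x$ are i.i.d. copies of $X$, independent of $\Phi$, with $\mathbb P(X\ne0)=\varepsilon\in(0,1)$ and $\mathbb EX^2=1$. The committee is fixed, and each member has one of two types.

- An *IHT run* starts at $\hat x=0$ and performs a fixed number of updates. Each update keeps the $K_l$ entries of largest magnitude in $\hat x+\lambda_l\Phi^T(y-\Phi\hat x)$. The step $\lambda_l>0$ is fixed, and the budget satisfies $K_l/n\to\kappa_l\in(0,1)$. Runs with equal $\kappa_l$ use equal $K_l$.
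- A *cutoff pursuit* selects the indices with $|z_i|>c$, where $z=\sqrt m\,\Phi^Ty/\|y\|_2$ and $c>0$ is fixed.

We call cutoff pursuits and one-step IHT runs *thresholding pursuits*. A *voting rule* sets $w_i=\omega(G_i)$, where $\omega\ge0$ is nonincreasing and $\omega(0)=1$.

List the probes as $x$, followed by the nonfinal IHT iterates in order of iteration number. First iterates with equal budgets are proportional, and runs with equal budgets and steps share their iterates. Such repetitions are listed once. Algorithm 1 constructs the limit of the committee in $L^2$, with $\langle U,U'\rangle=\mathbb EUU'$.

**Algorithm 1** Limit of the committee

**Require:** independent $X$ and standard normal $\xi,\xi_1,\xi_2,\dots$

1. Orthonormalize the limiting probes as they appear, obtaining $E_1=X,E_2,\dots,E_d$. Set $F_k=E_k+\xi_k/\sqrt\delta$.
2. For $U\in\operatorname{span}(E_1,\dots,E_k)$, set $\mathcal HU=\sum_{j\le k}\langle F_j,U\rangle F_j$.
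3. In an IHT update, set $B=\hat X+\lambda_l\mathcal H(X-\hat X)$ and replace $\hat X$ by $B\mathbf 1_{\{|B|>c\}}$, where $\mathbb P(|B|>c)=\kappa_l$. The run votes on the event $|B|>c$ of its last update.
4. A cutoff pursuit votes on the event $|Z|>c$, where $Z=\sqrt\delta X+\xi_1$.
5. Apply the voting rule to obtain the random weight $W$.

Let $\mathcal Q_\infty$ consist of the random variables $Q$ with $Q=W\operatorname{sgn}X$ on $\{X\ne0\}$ and $|Q|\le W$ on $\{X=0\}$. Let $\Pi_\infty Q=Q-\sum_ja_jF_j$, with the unique coefficients that make it orthogonal to $E_1,\dots,E_d$. Define

$$\psi(t)=\min_{Q\in\mathcal Q_\infty}\mathbb E(\xi-t\Pi_\infty Q)^2,\qquad \Delta=\min_{t\ge0}\psi(t). \tag{5}$$

*Theorem 2:* Suppose that the voting rule is that of (1), or that all members are thresholding pursuits. Then the probability of success tends to $1$ if $\Delta<\delta$, and to $0$ if $\Delta>\delta$.

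*Proof:* We first show, by induction, that the limiting probes are linearly independent. Call an iterate a *child* of probe $j$ if it is computed from that probe. First iterates are children of probe $1$.

For a child of probe $j$, the variable $B$ is a function of $X,\xi_1,\dots,\xi_{j-1}$ plus a nonzero multiple of $\xi_j$. Indeed,

$$\langle F_j,X-\hat X\rangle=\langle E_j,X-\hat X\rangle\ne0.$$

As a function of $\xi_j$, the child therefore jumps at two points. Distinct children of one probe almost surely jump at different points, for the following reasons.

- Children of probe $1$ have different budgets, and hence different cutoffs on $|F_1|$.
- Children of a first iterate $U=F_1\mathbf 1_{\{|F_1|>c\}}$ have different steps $\lambda$. They jump where $\mathcal HU=(U+F_1\pm c_\lambda)/\lambda$, for constants $c_\lambda$, and $U+F_1$ has no atoms.
- Every other probe has at most one child.

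In a nontrivial linear relation, take the largest $j$ that has a child with nonzero coefficient. The jumps of that child in $\xi_j$ cannot cancel. This proves independence. It also shows that every $|B|$ has a continuous, strictly increasing distribution function.

Next we prove that the joint empirical law of $x$, $\operatorname{sgn}x$, $\sqrt n e_k$, $\sqrt n f_k$, the iterates and the votes converges to that in Algorithm 1. Convergence is in probability, in the Wasserstein-2 distance, and follows by induction on the probes.

Appending the independent vector $g_k$ preserves convergence. In (3), $\chi_k\to1$ and $\|g_k-P_kg_k\|_2$ is bounded in probability, so $\sqrt nf_k$ converges to $F_k$. Inner products converge, which handles (4) and, by linear independence, the Gram–Schmidt step. Finally, the $K_l$-th largest magnitude converges to $c$, and thresholding is almost surely continuous at the limit. Cutoff pursuits are covered because $z=\sqrt m f_1$.

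Now append $g$, and put $\psi_n(t)=n^{-1}\min_{q\in\mathcal Q}\|g-t\Pi q\|_2^2$. Couple a uniformly chosen coordinate with the limit variables so that their $L^2$ distance tends to zero. Under this coupling, $\Pi-\Pi_\infty$ tends to zero in operator norm, and the two constraint sets approach each other in Hausdorff distance. Enlarging the probability space changes neither minimum. Indeed, replacing $Q$ by its conditional expectation given the original variables preserves the constraints and does not increase the objective. Hence $\psi_n(t)\to\psi(t)$ in probability for each $t$.

These functions are convex, and we claim that $\psi(t)\to\infty$. Since $\mathcal Q_\infty$ is weakly compact, it suffices to show that $0\notin\Pi_\infty\mathcal Q_\infty$. Every nonzero combination of the $F_j$ is unbounded, so $\Pi_\infty Q=0$ forces $Q=0$. This is impossible, because either hypothesis gives $\mathbb P(W>0,X\ne0)>0$.

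Consequently $\min_t\psi_n(t)\to\Delta$ in probability. The bound $\min_t\psi_n(t)\le\|g\|_2^2/n$ gives uniform integrability, so $D/n\to\Delta$ in probability. Theorem 1 completes the proof. □

### C. The Cost of Reuse for Thresholding Pursuits

For a committee of thresholding pursuits, $d=1$ and

$$W=1-\sum_{j=1}^L\nu_j\mathbf 1_{\{|Z|>c_j\}},\qquad \nu_j=\omega(j-1)-\omega(j)\ge0, \tag{6}$$

where $c_1\le\dots\le c_L$ are the limiting cutoffs. Put $\beta=\mathbb E[W|X|]/\sqrt\delta$. For $0\le u<1/\beta$, set

$$\rho=\beta u,\qquad \zeta=\rho\xi_1+\sqrt{1-\rho^2}\,\xi,$$

$$\Psi(u)=\mathbb E[(\zeta-uW\operatorname{sgn}X)^2;X\ne0]+\mathbb E[(|\zeta|-uW)_+^2;X=0]. \tag{7}$$

Let $\Psi_0$ be the same expression with $\rho=0$. Then $\min_{u\ge0}\Psi_0(u)<\delta$ is the classical recovery condition for votes of the same quality that are independent of $\Phi$.

*Theorem 3:* For thresholding pursuits, the probability of success tends to $1$ if $\Psi(u)<\delta$ for some $u\in[0,1/\beta)$. It tends to $0$ if $\Psi(u)>\delta$ for all such $u$. If the voting rule is nonconstant, then $\Psi(u)>\Psi_0(u)$ for $0<u<1/\beta$.

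*Proof:* Given $t\ge0$, put $\sigma=\sqrt{1+t^2\beta^2}$ and $u=t/\sigma$. Then $\xi+t\beta\xi_1=\sigma\zeta$. For every $Q\in t\mathcal Q_\infty$, the number $\alpha=\mathbb E[QX]$ equals $t\beta\sqrt\delta$. Hence

$$\xi-\Pi_\infty Q=\sigma\zeta-Q+\alpha X. \tag{8}$$

Since $\mathbb E[X(\sigma\zeta-Q)]=-\alpha$, the second moment of (8) is $\mathbb E(\sigma\zeta-Q)^2-\alpha^2$. Minimizing pointwise in $Q$, and using $\alpha^2=\delta(\sigma^2-1)$, gives

$$\psi(t)-\delta=\sigma^2(\Psi(u)-\delta). \tag{9}$$

The first two claims follow from Theorem 2.

For the last claim, put $\theta=\sqrt\delta|X|$. The first term of (7) exceeds its value at $\rho=0$ by

$$2u\rho\sum_j\nu_j\,\mathbb E[\varphi(c_j-\theta)-\varphi(c_j+\theta);X\ne0]>0.$$

For the second term, write

$$(|\zeta|-uW)_+^2=2\iint_{0<v<v'}\mathbf 1_{\{uW<v\}}\mathbf 1_{\{|\zeta|>v'\}}\,dv\,dv'.$$

On $\{X=0\}$, the event $\{uW<v\}$ is either trivial or of the form $\{|\xi_1|>c\}$. Šidák's inequality [21] states that, for a centered Gaussian pair, $\{|\xi_1|>c\}$ and $\{|\zeta|>v'\}$ are nonnegatively correlated. So the second term is also at least its value at $\rho=0$. □

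*Remark 2:* Reuse changes the classical formula in exactly one way. Its Gaussian variable acquires correlation $\rho$ with the noise that misled the pursuits. For $W\equiv1$ this correlation has no effect, and (7) returns $\delta_{\rm BP}$.

### D. A Critical Density

The *amplitude* $A$ has the law of $\sqrt\varepsilon|X|$ given $X\ne0$, so $\mathbb EA^2=1$. Constant modulus means $A\equiv1$.

An algorithm *beats BP* if it succeeds with probability tending to $1$ for every $\delta$ in some interval $(\delta_{\rm BP}-\eta,\delta_{\rm BP})$. It *loses to BP* if it fails with probability tending to $1$ for every $\delta$ in some interval $(\delta_{\rm BP},\delta_{\rm BP}+\eta)$.

Put $\mu^2=\delta_{\rm BP}/\varepsilon$. By (2) and a change of variable,

$$\mu^2-1-\tau^2=\frac{\tau\,\mathbb E(|\xi|-\tau)_+^2}{\mathbb E(|\xi|-\tau)_+}=\frac{\int_0^\infty v^2e^{-v-v^2/(2\tau^2)}dv}{\int_0^\infty v\,e^{-v-v^2/(2\tau^2)}dv}. \tag{10}$$

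The last ratio is the mean of a family with monotone likelihood ratio. It increases strictly from $0$ to $2$ as $\tau$ increases. By (2), $\tau$ decreases strictly from $\infty$ to $0$ as $\varepsilon$ increases. Hence there is a unique density $\varepsilon_0$ at which $\mu^2=2+\tau^2$, and $\mu^2>2+\tau^2$ exactly when $\varepsilon<\varepsilon_0$. Numerically, $\varepsilon_0\approx0.0946$, where $\tau\approx1.162$.

*Theorem 4:* Put $\Lambda=\mu^2-(2+\tau^2)(\mathbb EA)^2$.

(a) Suppose that $0<c^2<\tau|\Lambda|/(2\tau+1)$. Use the rule (1) with $L$ cutoff pursuits at $c\sqrt1,\dots,c\sqrt L$. For all sufficiently large $L$, GP-Wℓ₁ beats BP if $\Lambda>0$, and loses to BP if $\Lambda<0$.

(b) If $\varepsilon<\varepsilon_0$, there is one $c$ such that, for every amplitude law, these committees beat BP for all sufficiently large $L$. The required $L$ may depend on the law.

(c) If $\varepsilon>\varepsilon_0$, then every committee of thresholding pursuits has a two-valued amplitude law for which it loses to BP under every nonconstant voting rule.

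*Proof:* By (7) and (9), $\psi(t)$ is continuous in $\delta$. It is also convex in $t$ and tends to infinity, so $\Delta$ is continuous in $\delta$. It therefore suffices to find the sign of $\Delta-\delta$ at $\delta=\delta_{\rm BP}$. We fix this value. Define

$$\Gamma_\rho(U)=\mathbb E[(\tau-\zeta\operatorname{sgn}X)U;X\ne0]-\mathbb E[(|\zeta|-\tau)_+U;X=0].$$

Put $\rho_*=\tau\,\mathbb EA/\mu$, which is less than $1$ by (10), and write $\Gamma=\Gamma_{\rho_*}$. By (2),

$$\Gamma(1)=0,\qquad |\Gamma(U)|\le\varepsilon(2\tau+1)\|U\|_\infty. \tag{11}$$

We first relate $\Gamma$ to success and failure. The integrands in (7) have second derivative at most $2$ with respect to $uW$. Expanding them about $uW=\tau$ gives

$$\Psi(\tau)\le\delta-2\tau\,\Gamma_{\beta\tau}(1-W)+\tau^2\mathbb E(1-W)^2. \tag{12}$$

For a lower bound, take $\rho=\rho_*$ and $\sigma=(1-\rho^2)^{-1/2}$. Let $Q_0=\sigma\tau\operatorname{sgn}X$ on $\{X\ne0\}$. On $\{X=0\}$, let $Q_0$ be $\sigma\zeta$ clipped to $[-\sigma\tau,\sigma\tau]$. Put $S=\sigma\zeta-Q_0$ and $Y=\xi-\Pi_\infty Q_0$. Applying (8) and (9) with unit weights gives

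$$Y=S+\sigma\rho\sqrt\delta\,X,\qquad \mathbb EY^2=\delta,\qquad \mathbb E[XY]=0.$$

Gaussian integration by parts and (2) give $\mathbb E[\xi_1Y]=\sigma\rho\delta$. Thus the adjoint of $\Pi_\infty$ maps $Y$ to $Y-\langle F_1,Y\rangle X=S$. Moreover, $\langle S,Q_0\rangle=0$ by (11), and $\langle S,Q\rangle\le-\sigma t\,\Gamma(W)$ for $Q\in t\mathcal Q_\infty$. For such $Q$,

$$\mathbb E(\xi-\Pi_\infty Q)^2\ge\delta-2\langle S,Q-Q_0\rangle\ge\delta-2\sigma t\,\Gamma(1-W).$$

Since $\psi(0)=1>\delta$, we conclude that

$$\Gamma(1-W)<0\quad\Longrightarrow\quad\Delta>\delta. \tag{13}$$

(a) Given $X\ne0$, the variable $Z\operatorname{sgn}X$ has the law of $\mu A+\xi_1$. Also,

$$\mathbb E[(|\zeta|-\tau)_+\xi_1^2]=\mathbb E(|\xi|-\tau)_++2\rho^2\varphi(\tau).$$

Using (2), we obtain

$$\Gamma(Z^2)=\varepsilon\tau\mu^2-2\varepsilon\rho_*\mu\,\mathbb EA-\delta\tau\rho_*^2=\varepsilon\tau\Lambda. \tag{14}$$

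Let $N=\lfloor Z^2/c^2\rfloor$. By (11) and the choice of $c$, the number $\Gamma(N)$ has the sign of $\Lambda$. The committee has $1-W=\min(N,L)/L$. As $L\to\infty$, dominated convergence gives $\beta\tau\to\rho_*$ and

$$L\,\Gamma_{\beta\tau}(1-W)\to\Gamma(N),\qquad L\,\Gamma(1-W)\to\Gamma(N),\qquad L\,\mathbb E(1-W)^2\to0.$$

Here $\mathbb EX^2<\infty$ makes $(1+|\xi|+|\xi_1|)N$ integrable. Now use (12) and Theorem 3 if $\Lambda>0$, and use (13) if $\Lambda<0$.

(b) Since $\mathbb EA\le1$, every law satisfies $\Lambda\ge\mu^2-2-\tau^2>0$.

(c) Let $A=\theta/\mu$ with probability $1-\eta$, where $0<\theta\le1$. Fix its other value by $\mathbb EA^2=1$. For small $\eta$, all cutoffs lie in a compact interval $I\subset(0,\infty)$ that does not depend on $\theta$ or $\eta$.

As $\eta\to0$, we have $\mathbb EA\to\theta/\mu$. Uniformly in $c$, the number $\Gamma(\mathbf 1_{\{|Z|>c\}})$ then tends to

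$$\gamma_c(\theta)=\varepsilon\,\mathbb E[(\tau-\rho\xi_1);|\theta+\xi_1|>c]-(1-\varepsilon)\,\mathbb E[(|\zeta|-\tau)_+;|\xi_1|>c],$$

where $\rho=\tau\theta/\mu^2$. Taylor's formula and the Hermite expansion give, uniformly for $c\in I$,

$$\begin{aligned}
\mathbb P(|\theta+\xi_1|>c)&=\mathbb P(|\xi|>c)+c\varphi(c)\theta^2+O(\theta^4),\\
\mathbb E[\xi_1;|\theta+\xi_1|>c]&=2c\varphi(c)\theta+O(\theta^3),\\
\mathbb E[(|\zeta|-\tau)_+;|\xi_1|>c]&=\mathbb E(|\xi|-\tau)_+\,\mathbb P(|\xi|>c)+2\varphi(\tau)c\varphi(c)\rho^2+O(\rho^4).
\end{aligned}$$

Substituting these and using (2) yields

$$\gamma_c(\theta)=\frac{\varepsilon\tau c\varphi(c)}{\mu^2}\,(\mu^2-2-\tau^2)\,\theta^2+O(\theta^4).$$

The leading coefficient is negative because $\varepsilon>\varepsilon_0$. Choose $\theta$ small, and then $\eta$ small, so that $\Gamma(\mathbf 1_{\{|Z|>c\}})<0$ throughout $I$. By (6), every nonconstant rule has $\Gamma(1-W)<0$, and (13) applies. □

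*Remark 3:* The failure in (c) is caused by reuse. For every amplitude law, a thresholding pursuit selects a true index with higher probability than a false one. For independent votes, $\Gamma_0(\mathbf 1_{\{|Z|>c\}})$ equals $\varepsilon\tau$ times this positive difference. The expansion (12), with $\rho=0$, then shows that weights sufficiently close to $1$ always beat BP.

*Remark 4:* For constant-modulus signals, $\Lambda=\mu^2-2-\tau^2$. For sufficiently small $c$ and large $L$, the committees in (a) therefore beat BP below $\varepsilon_0$ and lose to it above $\varepsilon_0$. The improvement needs one weighted ℓ₁ program and no change to the Gaussian matrix.

### E. The Size of the Loss

Consider one thresholding pursuit with budget $K$, so that (1) gives weight zero to its selection. Fix the amplitude law and write $\delta=2\varepsilon\log(1/\varepsilon)/s$. We let $n\to\infty$ first and then $\varepsilon\to0$. On this scale, the transition of BP is at $s=1$ [3]. Define

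$$p(s)=\mathbb P(A^2<s),\qquad b(s)=\mathbb E[A;A^2<s],$$

$$h(s)=s\,p(s)\,(1+s\,b(s)^2),\qquad s_*=\sup\{s:h(s)<1\}.$$

*Theorem 5:* Fix $s>0$. For all sufficiently small $\varepsilon$, the probability of success tends to $1$ if $s<s_*$, and to $0$ if $s>s_*$. The supremum of $1/s_*$ over amplitude laws is the real root $1.46557\ldots$ of $v^3=v^2+1$.

*Proof:* Put $R=\sqrt{2\log(1/\varepsilon)}$. Let $c$ be the cutoff. Let $\bar p$ and $\bar b$ be the means of $W$ and $WA$ given $X\ne0$, so that $\beta=\sqrt s\,\bar b/R$. False selections balance misses, which gives

$$(1-\varepsilon)\mathbb P(|\xi|>c)=\varepsilon\bar p.$$

Hence $c\ge(1-o(1))R$ and $c^2\le R^2+2\log(1/\bar p)$. In particular, $\bar pc^2\le\bar pR^2+1$.

On the support, $|Z|/R\to A/\sqrt s$. Along any subsequence on which $\bar p$ stays bounded away from zero, $c/R\to1$. If instead $\bar p\to0$, then $\bar b\le\sqrt{\bar p}\to0$. Thus all limit points of $\bar p$ lie in $[p(s),p(s+)]$, and those of $\bar b$ lie in $[b(s),b(s+)]$.

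Split $\Psi(u)=I_1+I_2+I_3$ into the contributions of the support, the selected zeros and the unselected zeros. The cross term in $I_1$ is nonnegative, as in Theorem 3. Also, $\mathbb E[\xi^2\mid|\xi|>c]\le c^2+2$. Therefore

$$\begin{aligned}
\varepsilon\bar pu^2&\le I_1\le\varepsilon(\bar pu^2+2u+1),\\
\varepsilon\bar p\rho^2c^2&\le I_2\le\varepsilon\bar p(\rho^2c^2+2),\\
(1-\varepsilon)\mathbb P(|\xi|>u+1)-\varepsilon&\le I_3\le\mathbb E(|\xi|-u)_+^2.
\end{aligned}$$

If $s<s_*$, then $h(s+)<1$. Take $u=(1+\eta)R$ with $\eta$ small. This is admissible because $\sqrt s\,b(s+)\le s\,p(s+)<1$. Then $I_3=o(\varepsilon)$, and

$$\Psi(u)/\delta\le(1+\eta)^2h(s+)+o(1)<1.$$

If $s>s_*$, then $h(s)>1$, since $h(s)/s$ is nondecreasing. For $u\le(1-\eta)R$, we have $I_3\ge\varepsilon^{(1-\eta)^2+o(1)}\gg\delta$. For all larger admissible $u$ and small $\eta$,

$$(I_1+I_2)/\delta\ge(1-\eta)^2h(s)-o(1)>1.$$

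Theorem 3 gives both conclusions.

Finally, $p\le1$ and $b\le\sqrt s$ imply $h(s)\le s+s^3$. For $s<1$, this bound is approached by laws that put almost all their mass just below $\sqrt s$, with a rare large value ensuring $\mathbb EA^2=1$. So the infimum of $s_*$ solves $s+s^3=1$, and its reciprocal solves $v^3=v^2+1$. □

*Remark 5:* The same proof with $\rho=0$ shows that independent votes have their transition where $s\,p(s)$ crosses $1$. This never occurs below $s=1$. The entire leading-order loss relative to BP is therefore due to reuse.

## IV. NUMERICAL VALUES

The values below are evaluations of our formulas, not simulations.

*Gentle weights:* For the committees of Theorem 4(a), with small $c$ and large $L$, the first-order gain is governed by (14). With independent votes it would be $\varepsilon\tau\mu^2$. Thus $\Lambda/\mu^2$ is the share of this gain that survives reuse. The density $0.12$ is the one used in the synthetic experiments of [1].

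| $\varepsilon$ | $\delta_{\rm BP}$ | Share, Gaussian amplitudes | Share, constant modulus |
|---|---|---|---|
| 0.01 | 0.061 | 0.40 | 0.06 |
| 0.05 | 0.204 | 0.38 | 0.03 |
| 0.12 | 0.371 | 0.35 | −0.02 |
| 0.30 | 0.646 | 0.27 | −0.15 |

*Zero weights:* The next table gives the number of measurements relative to BP in the setting of Theorem 5.

| Nonzero entries | Independent votes | Reused measurements |
|---|---|---|
| Gaussian | 0.75 | 0.84 |
| Constant modulus | 1 | 1 |
| One in ten has three times the magnitude of the rest | 0.90 | 1.23 |
| Worst case | 1 | 1.47 |

In the third row, vote counts predict a saving of 10%, while the actual algorithm needs 23% more measurements than BP.

## V. CONCLUSION

We determined the phase transition of GP-Wℓ₁ for noiseless Gaussian measurements, i.i.d. signals and committees of fixed-length IHT runs. For one-step thresholding, reuse always worsens the recovery criterion. Below the density $\varepsilon_0$, a suitable committee still improves on BP for every amplitude law. Above it, reuse can outweigh the information in the votes under every monotone voting rule. For OMP, SP and BAOMP, we obtained only the conditional criterion of Theorem 1. Its deterministic limit for these pursuits, and the critical density for longer IHT runs, remain open.
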